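# A short proof that minimizing IPH functions over the unit simplex is NP-hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Increasing positively homogeneous (IPH) functions are basic objects of monotonic analysis. A theorem of Sultanova states that minimizing them over the unit simplex, exactly or approximately, is NP-hard. We derive this theorem from one counting argument: a hereditary family of subsets of an $n$-element set, whose largest member has $r$ elements, gives a piecewise linear IPH function with minimum $1/(n(r+1))$. The independent sets of a graph then give NP-hardness for explicit max–min formulas. A second family gives NP-hardness of approximation within any fixed absolute or relative error, for IPH functions that can be evaluated in polynomial time. Taking powers extends this to every fixed degree of homogeneity $\eta>0$. The proof uses neither a Lipschitz extension, nor the Motzkin–Straus theorem, nor the PCP theorem.

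## 1 Introduction

### 1.1 Global optimization problem

Monotonic analysis studies optimization problems in which monotonicity takes the place of convexity [11]. One of its model problems is to minimize an IPH function over the unit simplex. Bagirov and Rubinov [2] developed a version of the cutting angle method for it.

Sultanova's thesis [12, Theorems 4.3.3 and 4.4.8] states that this problem is NP-hard, as are its absolute and relative $\varepsilon$-approximation versions. It also announces the extension to any degree of homogeneity $\eta>0$. Our purpose is to give a short proof of all these statements, for every fixed $\varepsilon>0$.

### 1.2 Earlier work

The proof in [12] encodes subset sum by a quartic polynomial on a box. The polynomial is rescaled, lifted to the simplex and extended homogeneously, and Lipschitz estimates are used to show that the extension is increasing. A further estimate separates the possible minima. The tolerance $\varepsilon$ in that argument depends on the instance.

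The shortest earlier route known to us goes through the theorem of Motzkin and Straus [10]; see [8] for its use in complexity theory. If a graph $G$ has adjacency matrix $A$ and independence number $\alpha(G)$, then the minimum of $x^T(I+A)x$ on the simplex is $1/\alpha(G)$, and the square root of this form is IPH. The usual proof of this identity chooses a minimizer of smallest support, shifts weight between coordinates and applies the Cauchy–Schwarz inequality. To reach a fixed relative error, this route also needs the inapproximability of $\alpha(G)$, which was obtained from the theory of probabilistically checkable proofs (PCP) [1, 5].

We replace the first of these ingredients by counting the coordinates above a threshold. We replace the second by the fact that $m$ values determine a polynomial of degree less than $m$.

Both steps have predecessors. Jost and Zhang [7, Section 4.5] use Lovász extensions to express $\alpha(G)$ through the maximum norm and minima of coordinates. Their formulas are the closest we know to (4.2) below. Evaluating a max–min function by thresholds is classical in bottleneck optimization [4]. The idea of our second step comes from Marx [9], who used Reed–Solomon codes to create approximation gaps for hereditary families, and from Dobzinski and Vondrák [3], who used codes to hide an NP witness in an efficiently computable set function. None of these results is assumed below.

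### 1.3 Structure of the paper

Sections 2 and 3 fix the terminology. Section 4.1 contains the counting argument, which is applied to exact minimization in Section 4.2 and to approximation in Section 4.3. Section 5 concludes.

## 2 Complexity and NP-hardness

A problem is *NP-hard* if some NP-complete problem can be reduced to it in polynomial time. We use two standard NP-complete problems [6].

**Independent set.** Given a graph $G$ and an integer $k$, decide whether $\alpha(G)\ge k$. Here $\alpha(G)$ is the largest size of an *independent* set, that is, a set of vertices containing no edge.

**Subset sum.** Given integers $s_1,\dots,s_m,s$ with $m\ge1$, decide whether some $w\in\{0,1\}^m$ satisfies $\sum_i w_is_i=s$. We call such a $w$ a *solution*.

Each IPH function in our reductions has a description of polynomial length, from which its value at any rational point can be computed exactly in polynomial time. Thus the hardness lies in minimizing the functions and not in evaluating them.

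## 3 IPH functions

**Definition 3.1.** A function $f:\mathbb R^n_+\to\mathbb R$ is *increasing* if $f(x)\ge f(y)$ whenever $x_i\ge y_i$ for all $i$. It is *positively homogeneous of degree* $\eta$ if $f(\lambda x)=\lambda^\eta f(x)$ for all $x$ and all $\lambda>0$. It is *IPH* if it has both properties with $\eta=1$.

The coordinate functions are IPH, and so are positive multiples, finite maxima and finite minima of IPH functions. If $f\ge0$ is IPH and $\eta>0$, then $f^\eta$ is increasing and positively homogeneous of degree $\eta$.

The unit simplex is
$$\Delta=\{x\in\mathbb R^n_+ : x_1+\dots+x_n=1\}.$$
In [12] the coordinates are required to be strictly positive. All our minima are attained at strictly positive rational points, so the results hold under either convention.

## 4 Global optimization problem for IPH functions

### 4.1 Hereditary families represented by IPH functions

**Definition 4.1.1.** A family $\mathcal F$ of subsets of $\{1,\dots,n\}$ is *hereditary* if it contains the empty set and all subsets of its members. For such a family put
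$$
f_{\mathcal F}(x)=\max\Big\{\frac{\max_i x_i}{n+1},\ \ \max_{D\notin\mathcal F}\ \min_{i\in D}x_i\Big\}.\tag{4.1}
$$
Here $D$ ranges over subsets of $\{1,\dots,n\}$, and an empty maximum is $0$.

By Section 3, the function $f_{\mathcal F}$ is IPH.

**Lemma 4.1.2.** *Let $r$ be the largest size of a member of a hereditary family $\mathcal F$. Then*
$$\min_\Delta f_{\mathcal F}=\frac1{n(r+1)},$$
*and the minimum is attained at a strictly positive rational point.*

*Proof.* Let $x\in\Delta$ and $t=f_{\mathcal F}(x)$. The set $\{i:x_i>t\}$ belongs to $\mathcal F$, since otherwise taking it as $D$ would give $f_{\mathcal F}(x)>t$. So at most $r$ coordinates exceed $t$, and none exceeds $(n+1)t$. Hence
$$1=\sum_i x_i\le nt+rnt=n(r+1)t.$$

Conversely, take $S\in\mathcal F$ of size $r$ and let $t=1/(n(r+1))$. Put $x_i=(n+1)t$ for $i\in S$ and $x_i=t$ otherwise. Then $x\in\Delta$. Every $D\notin\mathcal F$ has an element outside $S$, so $f_{\mathcal F}(x)\le t$. $\square$

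### 4.2 NP-hardness of global minimization

**Theorem 4.2.1.** *Finding the global minimum, or a global minimizer, of an IPH function on the unit simplex is NP-hard. This holds already for the functions*
$$
f_G(x)=\max\Big\{\frac{\max_i x_i}{n+1},\ \ \max_{ij\in E}\ \min(x_i,x_j)\Big\},\tag{4.2}
$$
*where $G$ is a graph with vertices $1,\dots,n$ and edge set $E$.*

*Proof.* Let $\mathcal F$ consist of the independent sets of $G$. The minimal sets outside $\mathcal F$ are the edges, so $f_{\mathcal F}=f_G$. By Lemma 4.1.2 the minimum is $1/(n(\alpha(G)+1))$, from which we read off $\alpha(G)$. A minimizer gives the minimum by substitution in (4.2). $\square$

### 4.3 NP-hardness of ε-approximation

**Definition 4.3.1.** Let $\mu>0$ be the minimum of a function on $\Delta$, and let $\varepsilon>0$. A number $\mu'$ is an *$\varepsilon$-absolute approximation* if $|\mu'-\mu|\le\varepsilon$. It is an *$\varepsilon$-approximation* if $\mu/(1+\varepsilon)\le\mu'\le(1+\varepsilon)\mu$.

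These are the two notions used in [12]. We treat them together by choosing a family for which $r$ is either small or large.

**Lemma 4.3.2.** *Fix an integer $C\ge2$. From a subset sum instance one can construct in polynomial time a description of an IPH function $g$, evaluable in polynomial time, such that*

- *$0<\min_\Delta g<1$ if the instance has a solution;*
- *$\min_\Delta g=C$ if it has none.*

*Proof.* Find a prime $p$ with $Cm\le p\le 2Cm$ by trial division; one exists by Bertrand's postulate. Index $n=p^2$ coordinates by the points of $\mathbb F_p^2$. To each $w\in\{0,1\}^m$ attach the curve
$$\Gamma_w=\{(a,\ w_1+w_2a+\dots+w_ma^{m-1}) : a\in\mathbb F_p\}.$$
Let $\mathcal F$ consist of all sets with fewer than $m$ points, together with all subsets of the curves $\Gamma_w$ for which $w$ is a solution. This family is hereditary. It has $r=p$ if there is a solution, and $r=m-1$ otherwise. By Lemma 4.1.2, the function $g=Cmn\,f_{\mathcal F}$ has minimum $Cm/(r+1)$, which is less than $1$ in the first case and equal to $C$ in the second.

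The instance and the numbers $C,p$ describe $g$. It remains to evaluate $g$ from these data.

First we test whether a set $S$ belongs to $\mathcal F$. If $|S|<m$, it does. Otherwise, reject $S$ if two of its points have the same first coordinate. If no two do, interpolate the unique polynomial of degree less than $m$ through any $m$ points of $S$. Then $S\in\mathcal F$ exactly when the coefficient vector $w$ lies in $\{0,1\}^m$, is a solution, and satisfies $S\subseteq\Gamma_w$. This takes polynomial time.

Finally, if $D\notin\mathcal F$ and $\min_{i\in D}x_i=x_j$, then the superset $\{i:x_i\ge x_j\}$ is also outside $\mathcal F$ and gives the same minimum. So only these $n$ threshold sets need to be tested to evaluate (4.1). $\square$

**Theorem 4.3.3.** *Fix any $\varepsilon>0$ and $\eta>0$. For increasing positively homogeneous functions of degree $\eta$, finding an $\varepsilon$-absolute approximation of the global minimum on the unit simplex is NP-hard, and so is finding an $\varepsilon$-approximation. The same is true of finding a rational point of the simplex whose value is such an approximation. These statements hold already for $\eta$-th powers of piecewise linear IPH functions that can be evaluated in polynomial time.*

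*Proof.* Enlarging $\varepsilon$ if necessary, we may assume it is rational. Choose an integer $C$ with $C^\eta>(1+\varepsilon)^2$, and take $g$ from Lemma 4.3.2.

If the instance has a solution, then $\min_\Delta g^\eta<1$, so an approximation of either kind is less than $1+\varepsilon$. If it has none, then $\min_\Delta g^\eta>(1+\varepsilon)^2$, so an approximation of either kind is greater than $1+\varepsilon$. One comparison therefore decides subset sum.

If a point $x$ is returned instead, then $g(x)<C$ in the first case and $g(x)\ge C$ in the second, and we decide by evaluating $g(x)$. $\square$

The case $\eta=1$ is the approximation theorem for IPH functions. An exact minimum is an approximation of both kinds, so exact minimization is also NP-hard for every fixed $\eta>0$.

**Remark 4.3.4.** For a fixed absolute error, or a relative error that depends on the instance as in the proofs of [12], the explicit formulas (4.2) already suffice. Their possible minima $1/(n(\alpha+1))$, $1\le\alpha\le n$, differ from one another by at least $1/(n^2(n+1))$, and by a factor of at least $1+1/n$. Hence $\alpha(G)$ is determined by an $\varepsilon$-absolute approximation of $\min_\Delta cf_G$ when $c>2\varepsilon n^2(n+1)$. It is also determined by a $\frac1{3n}$-approximation of $\min_\Delta f_G$, because $(1+\frac1{3n})^2<1+\frac1n$.

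## 5 Conclusion

The hardness theorems of [12] follow from a count of the coordinates of $x$ that exceed $f_{\mathcal F}(x)$. The functions are IPH by their form, so no extension theorem or derivative estimate is needed. Graphs give explicit formulas that are NP-hard to minimize exactly or within a fixed absolute error. Polynomial interpolation gives functions, evaluable in polynomial time, whose minima are also NP-hard to approximate within any fixed ratio.
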